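# Tree Embeddings for Network Design with Multicast Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distances between $n$ terminals of a weighted undirected graph can be embedded into a random dominating tree with expected stretch $O(\log n)$. This paper shows that, for multicast traffic, the number of terminals can be replaced by the number of commodities. For any $N$ terminal sets of any sizes, there is a random dominating tree in which each of the $N$ Steiner trees has expected stretch $O(\log N)$. This order is best possible. The tree need not be a subgraph.

More generally, suppose that an edge costs its length times a monotone subadditive function $h$ of the set of commodities using it. We prove that one distribution of trees is within $O(\log N)$ of the optimal network, in expectation, for every such $h$. This is an existence result. For a single $h$ given by an oracle, and for the $N$ Steiner trees, the constructions run in randomized polynomial time.

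Finally, for the Steiner tree packing network design problem with one capacity unit, we give a deterministic $O(\log N/\log\log N)$-approximation. This is also the exact order of the worst-case gap of the natural relaxation with cut-set inequalities.

**Keywords:** Capacitated Network Design, Steiner Tree Packing, Tree Embeddings

**Mathematical Subject Classification:** 90C27, 90C35, 68W25

## 1 Introduction

We study how well a network for multicast commodities can be approximated by a tree. A multicast commodity is a set of terminals to be joined by a Steiner tree. Commodities that use the same edge share the capacity installed on it, so their trees cannot be chosen independently.

A broadcast service may have few channels and very many receivers. Its design problem then has two sizes: the number $N$ of commodities and the total number $n$ of terminals. For unicast traffic $n\le 2N$, but for multicast traffic $n$ is not bounded by any function of $N$. We ask which of the two governs the loss from routing on a tree, and the strength of lower bounds based on cuts.

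Bienstock and Bley [BB00] modeled the design problem as a packing of capacitated Steiner trees. They derived cut-set, partition and knapsack inequalities and tested their strength computationally. In their model, an edge $e$ carrying a set $A$ of commodities costs $w_e\lceil\sum_{k\in A}d^k\rceil$. We allow costs $w_e\,h(A)$ for any monotone subadditive $h$ that is the same on all edges. This includes arbitrary catalogues of capacity types.

The standard approach to such problems is due to Awerbuch and Azar [AA97] and uses Bartal's random trees [Bar96]. With the embedding of Fakcharoenphol, Rao and Talwar [FRT04], it gives the ratio $O(\log n)$. See [HST05] for costs that are set functions and [GHR06] for routings chosen without knowing the costs. For one capacity unit, Mansour and Peleg [MP94] use light distance spanners. With the spanners of [CW18], their method gives $O(\log n/\log\log n)$.

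The closest earlier work is by Barman, Chawla and Umboh [BCU14]. They obtain the ratio $O(\log N)$ when the graph is unweighted and $h$ is a fixed charge plus an additive function. Their network is not a tree. We know of no earlier tree embedding for Steiner trees whose stretch is logarithmic in the number of terminal sets alone.

Section 2 states our results. In Sections 3 to 5 we prove that there is one random tree, whose edges stand for shortest paths of the graph, with expected cost $O(\log N)$ times the optimum for every monotone subadditive $h$. The usual hierarchical embeddings pay at every distance scale, and they lose a factor $\log n$ already for one commodity spread along a path. Our main step is a decomposition that pays only when the price of the traffic halves.

In Section 6 we return to one capacity unit and improve the ratio to $O(\log N/\log\log N)$, using networks that are not trees.

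## 2 The Problem

Throughout, $G=(V,E)$ is a connected undirected graph with positive integer costs $w_e$. Edges of cost zero can be contracted. We write $\operatorname{dist}$ for the shortest path metric, $\delta(X)$ for the cut induced by $X\subseteq V$, and $wy:=\sum_e w_ey_e$.

For $T\subseteq V$, let $\operatorname{st}(T)$ be the minimum cost of a Steiner tree, and let $\operatorname{mst}(T)$ be the length of a minimum spanning tree of $T$ under $\operatorname{dist}$. Recall that $\operatorname{st}(T)\le \operatorname{mst}(T)\le 2\operatorname{st}(T)$. All implied constants are absolute.

**Definition 2.1** *(Multicast network design problem)*

*Instance:*

- *a graph $G$ with costs $w$,*
- *terminal sets $T^k\subseteq V$ with $|T^k|\ge2$, for $k\in\mathcal N:=\{1,\dots,N\}$, and*
- *a **cost function** $h:2^{\mathcal N}\to\mathbb R_+$, that is, a function with $h(\emptyset)=0$ and $h(A)\le h(A\cup A')\le h(A)+h(A')$ for all $A,A'$.*

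*Problem: Find a Steiner tree $S^k$ for each $T^k$ so as to minimize $\sum_e w_e\,h(\{k: e\in S^k\})$.*

We denote the optimum by $\mathrm{OPT}(h)$. Algorithms access a rational $h$ through a value oracle. The problem SPN of [BB00] is the case $h(A)=\lceil\sum_{k\in A}d^k\rceil$, with demands $d^k>0$.

**Definition 2.2** *A **layout** is a tree $\tau$ whose nodes are placed at vertices of $G$, together with a **home node** placed at $u$ for each $u\in V$. The length $\operatorname{len}(f)$ of an edge $f$ is the distance between the places of its ends. For $T\subseteq V$, let $\tau(T)$ be the minimal subtree containing the home nodes of $T$. We set*
$$\operatorname{cost}_h(\tau):=\sum_f \operatorname{len}(f)\,h(\{k: f\in\tau(T^k)\}).$$

By the triangle inequality, distances between home nodes dominate $\operatorname{dist}$.

**Proposition 2.3** *Every layout $\tau$ yields Steiner trees $S^1,\dots,S^N$ whose cost is at most $\operatorname{cost}_h(\tau)$ for every cost function $h$.*

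**Proof.** Replace each edge of $\tau$ by a shortest path and choose $S^k$ inside the image of $\tau(T^k)$. Then apply monotonicity and subadditivity on each edge of $G$. □

The following is our main result.

**Theorem 2.4** *Let $G$, $w$ and $T^1,\dots,T^N$ be given.*

*(i) There is a distribution of layouts such that, for every cost function $h$,*
$$\mathbb E\operatorname{cost}_h(\tau)\le O(\log 2N)\,\mathrm{OPT}(h).$$

*(ii) For any one given $h$, a random layout satisfying this bound for that $h$ can be drawn in polynomial time.*

For example, fix $A_0\subseteq\mathcal N$ and let $h(A)=1$ if $A$ meets $A_0$, and $0$ otherwise. Then (i) says that the same random tree approximates the optimal Steiner forest of each of the $2^N$ subfamilies in expectation.

**Corollary 2.5** *In expected polynomial time one can compute $O(N\log 2N)$ layouts such that a uniformly random one satisfies*
$$\mathbb E\operatorname{len}\tau(T^k)\le O(\log 2N)\operatorname{st}(T^k)\qquad\text{for every } k.$$

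If the $T^k$ are all pairs of vertices, this is the bound of [FRT04]. Hence the lower bound of [Bar96] shows that the order $\log N$ is optimal in both statements.

The method also handles all sets with a long Steiner tree at once.

**Theorem 2.6** *For each $0<\varepsilon\le1$ there is a distribution of layouts such that, for every $T\subseteq V$,*
$$\mathbb E\operatorname{len}\tau(T)\le O(\log(2/\varepsilon))\,\big(\operatorname{st}(T)+\varepsilon\operatorname{mst}(V)\big).$$

Our lower bounds come from cuts. Let $\operatorname{sep}(X):=\{k:\emptyset\ne T^k\cap X\ne T^k\}$. The **cut-set inequalities** are
$$y(\delta(X))\ge h(\operatorname{sep}(X)),\qquad X\subseteq V. \tag{1}$$
Let $\mathrm{LP}(h)$ be the minimum of $wy$ over all $y\ge0$ satisfying (1).

## 3 Random Graph-Partitions

In this section we collect two known tools, with proofs. The first is a weighted form of the partition of Calinescu, Karloff and Rabani [CKR04].

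Let $P\subseteq V$ be a set of centers with weights $a_z>0$, and let $R>0$. Order $P$ by independent exponential clocks with rates $a_z$, and choose $\beta$ uniformly from $[R,2R]$. The **label** of a vertex is the first center within distance $\beta$ of it, if there is one. Two vertices are **split** if their labels differ or only one of them has a label.

**Lemma 3.1** *Let $\operatorname{dist}(u,u')=\ell$. Number the centers $z_1,z_2,\dots$ by non-decreasing $b_i:=\operatorname{dist}(z_i,\{u,u'\})$. Then*
$$\Pr[u,u'\text{ are split}]\le\sum_i\Pr[b_i\le\beta<b_i+\ell]\,\frac{a_{z_i}}{a_{z_1}+\dots+a_{z_i}}.$$

**Proof.** Suppose the pair is split, and let $z_i$ be the first center in the random order with $b_i\le\beta$. It is not within distance $\beta$ of both vertices, so $\beta<b_i+\ell$. It also precedes $z_1,\dots,z_{i-1}$, and this event is independent of $\beta$. □

The second tool is the hierarchy of [FRT04] with centers restricted to a set $\emptyset\ne Z\subseteq V$, as in [GNR10]. Let $J:=\lceil\log_2\operatorname{diam}(V)\rceil$, and regard $V$ as a labelled piece of level $J$. For $j=J-1,\dots,-2$, draw labels with centers $Z$, unit weights and $R=2^j$. Divide each labelled piece of level $j+1$ into pieces of level $j$ according to these labels. Its vertices without a label form one **unlabelled piece**, which is not divided further.

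The labelled pieces of level $-2$ are the singletons of $Z$, and the unlabelled pieces partition $V\setminus Z$. A piece $X$ of level $j$ and its parent both have diameter at most $\Delta_X:=2^{j+3}$.

**Lemma 3.2** *For every $y\ge0$, summing over the pieces below level $J$,*
$$\mathbb E\sum_X\Delta_X\,y(\delta(X))\le 32(1+\ln|Z|)\,wy.$$

**Proof.** An edge $e$ lies in $\delta(X)$ for at most two pieces of each level $j$, and only if it is split at some level $j'\ge j$. Its coefficient on the left is therefore at most $32\sum_{j'}2^{j'}\Pr[e\text{ is split at level }j']$. By Lemma 3.1, the last sum is at most
$$\sum_i\frac1i\sum_{j'}\big|[b_i,b_i+w_e)\cap[2^{j'},2^{j'+1}]\big|\le(1+\ln|Z|)\,w_e.\qquad □$$

## 4 The Rooted Problem

If $Z$ contains a terminal of each commodity, then every commodity that meets an unlabelled piece must leave it. Inside such a piece, the right hand side of (1) is a monotone function of $X$. In this section we treat this situation.

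Let $U_0\subseteq V$. Let $\Lambda$ be a monotone function on the subsets of $U_0$, with $\Lambda(\emptyset)=0$ and all non-zero values in $[1,M]$. A **rooted tree on** $U\subseteq U_0$ is a rooted spanning tree of the complete graph on $U$, with edge lengths $\operatorname{dist}$. Its **$\Lambda$-cost** is $\sum_f\operatorname{len}(f)\Lambda(X_f)$, where $X_f$ is the set of vertices below $f$.

We compare this cost with any $y\ge 0$ satisfying
$$y(\delta(X))\ge\Lambda(X),\qquad X\subseteq U_0. \tag{2}$$
Let $\operatorname{vol}(U)$ be the sum of $w_ey_e$ over the edges with both ends in $U$.

**Theorem 4.1** *In polynomial time, and without knowing $y$, one can draw a rooted tree on $U_0$ with expected $\Lambda$-cost*
$$O\big(\log(2M)\operatorname{vol}(U_0)+\operatorname{diam}(U_0)\,y(\delta(U_0))\big).$$

The construction is recursive. For a set $U$ with $|U|=1$ or $\Lambda(U)=0$, any rooted tree has cost zero. Any other set $U$ is **processed**: we build a backbone tree on some of its vertices and divide the rest into children whose $\Lambda$-value is at most half as large.

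While $U$ is processed, we write
$$\lambda:=\Lambda(U),\qquad \Delta:=\operatorname{diam}(U),\qquad \Phi:=\operatorname{vol}(U)+\Delta\, y(\delta(U)).$$
We also write $U[X,t]:=\{u\in U:\operatorname{dist}(u,X)\le t\}$ and $\Lambda(u,t):=\Lambda(U[\{u\},t])$.

### 4.1 The Backbone

The vertex set $B$ of the backbone is chosen in two stages. The first stage forces $\Lambda$ to drop in the children. The second makes it cheap to separate them.

*First stage.* Let $\rho(u)$ be the least $t\ge0$ with $\Lambda(u,t)>\lambda/2$. Scan $U$ by non-decreasing $\rho$, and keep $u$ if it is farther than $4\rho(u)$ from all vertices kept so far. The resulting set $B_0$ satisfies
$$\operatorname{dist}(u,B_0)\le4\rho(u)\quad (u\in U),\qquad \operatorname{dist}(z,z')>4\rho(z)\quad (z\ne z'\in B_0). \tag{3}$$
We start with $B=B_0$ and a minimum spanning tree of $B_0$.

*Second stage.* A **scale** is a number $r=2^j$ with $j\in\mathbb Z$. For each scale, scan the vertices $u\in U$ with $\Lambda(u,r)>0$ by non-increasing $\Lambda(u,r)$, and keep $u$ if it is farther than $6r$ from all vertices kept so far. Call the result $P_r$, and give $z\in P_r$ the weight $a_z:=\Lambda(z,r)$. Then
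$$\Lambda(u,r)>0\ \Longrightarrow\ \text{some } z\in P_r\text{ has }\operatorname{dist}(u,z)\le6r\text{ and }a_z\ge\Lambda(u,r). \tag{4}$$

Put $C:=1024$. We call a pair $(u,r)$

- **active** if $Cr\le\operatorname{dist}(u,B)<4Cr$, and
- **crowded** if the vertices of $P_r$ within distance $17r$ of $u$ have total weight greater than $41\lambda$.

As long as some pair $(u,r)$ is active and crowded, we join $u$ to a nearest vertex of $B$ and add it to $B$. Only scales between $1/(4C)$ and $\Delta/C$ can be active.

**Lemma 4.2** *The backbone has length $O(\Phi/\lambda)$.*

**Proof.** View each edge $e$ of $G$ as a segment of length $w_e$. For each $e\in\delta(U)$, attach an additional pendant segment of length $\Delta$ to the end of $e$ in $U$. The path metric of this space extends $\operatorname{dist}$. Define a measure $\nu$ with density $y_e$ on each edge $e$ inside $U$, density $y_e$ on the pendant segment of $e\in\delta(U)$, and density zero elsewhere. Its total mass is $\Phi$.

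Let $\emptyset\ne X\subseteq U$ and $0\le t<\Delta$. For each edge of $\delta(U[X,t])$, the segment carrying its density contains a point at distance exactly $t$ from $X$. Since $\operatorname{dist}(\cdot,X)$ is 1-Lipschitz, (2) gives
$$\nu\{q:\operatorname{dist}(q,X)\in I\}\ \ge\ \int_I\Lambda(U[X,t])\,dt \tag{5}$$
for every Borel set $I\subseteq[0,\Delta)$.

*First stage.* We use a moat packing, as in [GW95]. A $t$-component is a component of the graph on $B_0$ that joins pairs at distance at most $2t$. For $X\subsetneq B_0$, let $I_X\subseteq[0,\Delta/2)$ be the set of $t$ for which $X$ is a $t$-component. Kruskal's algorithm shows that $\operatorname{mst}(B_0)\le2\sum_X|I_X|$.

The sets $\{q:\operatorname{dist}(q,X)\in I_X\}$ are pairwise disjoint. Indeed, if $t=\operatorname{dist}(q,X)\in I_X$, then all of $B_0\setminus X$ is farther than $t$ from $q$. So $q$ determines both $t$ and $X$.

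For at least half of the $t\in I_X$, some $z\in X$ has $\rho(z)\le t$. If $|X|\ge2$, this holds for all $t\in I_X$ by (3). If $X=\{z\}$, then (3) gives $I_X=[0,s)$ with $s>2\rho(z)$. For these $t$ the integrand in (5) exceeds $\lambda/2$. Hence $\Phi\ge\frac\lambda4\sum_X|I_X|$, and $\operatorname{mst}(B_0)\le8\Phi/\lambda$.

*Second stage.* A pair $(u,r)$ adds an edge shorter than $4Cr$. Divide the pairs that were used into six families according to $\log_2r$ modulo $6$. It suffices to show that $\sum r\le\Phi/\lambda$ in each family.

Associate with $(u,r)$ the closed ball $Q$ of radius $20r$ around $u$ in the space above. Balls of the same scale are disjoint, because their centers are at least $Cr$ apart. Different scales in the family differ by a factor of at least $64$. We treat the balls by increasing scale. A treated ball is called *free* until a later ball absorbs it.

When $Q$ is treated, consider the annuli
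$$A_z:=\{q:r<\operatorname{dist}(q,z)<2r\},\qquad z\in P_r,\ \operatorname{dist}(z,u)\le17r.$$
They lie within distance $19r$ of $u$ and are at least $2r$ apart. An earlier ball that meets an annulus has a smaller scale, and hence diameter less than $r$. So it meets only one annulus and lies in $Q$. We let $Q$ absorb all free balls that meet an annulus. Thus the free balls always cover all treated balls.

Let $I_z$ be the set of $t\in(r,2r)$ such that no earlier ball contains a point at distance $t$ from $z$. Then $|I_z|\ge r-40\sum r'$, where $r'$ runs over the scales of the balls just absorbed that meet $A_z$. By (5) and $a_z\le\lambda$, the part of $A_z$ outside all earlier balls has measure at least
$$a_z|I_z|\ge a_zr-40\lambda\sum r'.$$
We sum over $z$ and use that $(u,r)$ is crowded:
$$\nu(Q\setminus\text{earlier balls})\ \ge\ 41\lambda r-40\lambda\sum_{Q'\text{ absorbed by }Q}r'.$$
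The sets on the left are disjoint, and each ball is absorbed at most once. Summing over $Q$ gives $\Phi\ge\lambda\sum r$. □

### 4.2 The Children

We now cut $U\setminus B$ into sets whose diameters are small compared with their distance from $B$. Random partitions of this kind were used by Lee and Naor [LN05].

Choose $\theta$ uniformly from $[1,2)$. For $u\in U\setminus B$, let $r(u)$ be the scale $r$ with
$$\theta Cr\le\operatorname{dist}(u,B)<2\theta Cr.$$
The pair $(u,r(u))$ is active, so it is not crowded. For each scale $r$, label the vertices of scale $r$ as in Section 3, using the centers $P_r$, their weights $a_z$, and $R=8r$.

A **child** consists of all vertices with a given scale and a given label. We build a rooted tree on each child recursively and join its root to a nearest vertex of $B$. A vertex $u$ without a label has $\Lambda(\{u\})=0$ by (4), and we attach it to $B$ as a leaf at no cost. Any vertex of $B$ serves as the root for $U$.

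A child $X$ of scale $r_X$ satisfies
$$\operatorname{diam}(X)\le32r_X,\qquad r_X\le\Delta/C,\qquad \Lambda(X)\le\lambda/2. \tag{6}$$
For the last inequality, take $u\in X$. By (3) we have $Cr_X\le4\rho(u)$, so $32r_X<\rho(u)$.

**Lemma 4.3** *Let $u\in U\setminus B$, $u'\in U$ and $\ell=\operatorname{dist}(u,u')$. Put $\xi:=r(u)$ if $u$ lies in a child that does not contain $u'$, and $\xi:=0$ otherwise. Then*
$$\mathbb E\,\xi\le O(\ell)\cdot\mathbb E\Big[1+\ln\frac{\lambda}{\max\{1,\Lambda(u,r(u))\}}\Big].$$

**Proof.** Let $s:=\operatorname{dist}(u,B)$, so that $s/(4C)<r(u)\le s/C$. If $\ell>s/(4C)$, then $\xi<4\ell$ and we are done. Otherwise $\ell<r(u)$ and $u'\notin B$.

The scales of $u$ and $u'$ differ only if some threshold $\theta C2^j$ lies within $\ell$ of $s$. This has probability $O(\ell/s)$ and contributes $O(\ell)$ to $\mathbb E\,\xi$.

Now fix $\theta$ such that both vertices have scale $r$, and apply Lemma 3.1. Only terms with $7r<b_i\le16r$ can be non-zero. Their denominators are at most $41\lambda$, because $(u,r)$ is not crowded. They are at least $\max\{1,\Lambda(u,r)\}$, by (4) and since all weights are at least $1$. Each weight ratio after the first is at most the increase in the logarithm of the denominator. Hence the pair is split with probability at most
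$$\frac{\ell}{8r}\Big(1+\ln\frac{41\lambda}{\max\{1,\Lambda(u,r)\}}\Big).\qquad □$$

### 4.3 The Total Cost

**Proof of Theorem 4.1.** Every backbone edge $f$ of a processed set $U$ has $\Lambda(X_f)\le\lambda$. By Lemma 4.2, the backbone costs $O(\Phi)$. By (2), the edge attaching a child $X$ costs at most $4Cr_X\,y(\delta(X))$.

Sets of equal recursion depth are disjoint. By (6), processed sets have depth at most $\log_2M$, and $\operatorname{diam}(X)\le 32r_X$ for each child $X$. So the total cost is
$$O\Big(\log(2M)\operatorname{vol}(U_0)+\operatorname{diam}(U_0)\,y(\delta(U_0))+\sum_Xr_X\,y(\delta(X))\Big),$$
where $X$ runs over the children at all depths.

To bound the last sum, fix an edge $e=uu'$ and an end $u\in U_0$. Let $U_0\supset U_1\supset\dots\supset U_m$ be the sets of the recursion that contain $u$, and let $r_i$ be the scale of $U_i$ for $i\ge1$. This end contributes $y_e\sum r_i$, summed over the $i\ge1$ with $u'\notin U_i$. By (6) we have $r_{i+1}\le r_i/32$, so $\sum r_i$ is at most twice its first term. If $u'\notin U_0$, this is at most $\operatorname{diam}(U_0)$, as required.

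If $u'\in U_0$, the first term equals $\sum_i\xi_i$. Here $\xi_i$ is the variable of Lemma 4.3 for $U_i$, taken as zero when that lemma does not apply. Put $\lambda_i:=\max\{1,\Lambda(U_i)\}$ for $i\le m$, and $\lambda_i:=1$ for $i>m$.

If $U_{i+2}$ exists, its diameter is at most $32r_{i+2}\le r_{i+1}$, so it lies in $U_i[\{u\},r_{i+1}]$. Hence, in every outcome, the denominator in Lemma 4.3 for $U_i$ is at least $\lambda_{i+2}$. Applying the lemma conditionally at each depth gives
$$\mathbb E\sum_i\xi_i\le O(w_e)\cdot\mathbb E\sum_{0\le i\le\log_2M}\Big(1+\ln\frac{\lambda_i}{\lambda_{i+2}}\Big)=O(w_e\log 2M).$$
Summing over the edges proves the bound. The backbones are non-empty and disjoint, so at most $|U_0|$ sets are processed, each in polynomial time. □

## 5 Layouts from Cut-Set Inequalities

In this section we combine the two decompositions and remove the dependence on the range $M$. The idea is to give different classes of vertices their home nodes in different rooted trees.

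### 5.1 Rounding

**Proposition 5.1** *Let $\emptyset\ne Z\subseteq V$, and let $V\setminus Z$ be partitioned into classes $V_c$. For each $c$, let $\Lambda_c$ be a monotone function on the subsets of $V\setminus Z$ that vanishes on $\emptyset$, has all non-zero values within a factor $M$ of each other, and satisfies*
$$\Lambda_c(X)\ge h(\{k:T^k\cap X\cap V_c\ne\emptyset\}).$$
*Given oracles for the $\Lambda_c$, one can draw in polynomial time a layout with*
$$\mathbb E\operatorname{cost}_h(\tau)\le O(\log(2M|Z|))\Big(wy+\sum_cw\hat y^c\Big)$$
*for every $y\ge0$ satisfying (1) and all $\hat y^c\ge0$ satisfying $\hat y^c(\delta(X))\ge\Lambda_c(X)$ for $X\subseteq V\setminus Z$.*

**Proof.** Draw the hierarchy of Section 3. Create a node for each piece, place it at any vertex of the piece, and join it to the node of the parent piece. The home node of $z\in Z$ is its piece of level $-2$.

For each unlabelled piece $U$ and each $c$, scale $\Lambda_c$ and apply Theorem 4.1. Build the resulting tree on a new copy of $U$, and join its root to the node of $U$. The home node of $u\in U\cap V_c$ is its copy in tree $c$.

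The edge above a piece $X$ costs at most $\Delta_X\,y(\delta(X))$. The edge above tree $c$ of $U$ costs at most $\Delta_U\,\hat y^c(\delta(U))$. The edges inside this tree cost at most its $\Lambda_c$-cost. Since the unlabelled pieces are disjoint, Theorem 4.1 and Lemma 3.2 give the claim. □

### 5.2 Length Classes

Let $m_k:=\operatorname{mst}(T^k)$, and let $\chi^k$ be the incidence vector of a Steiner tree for $T^k$ of cost at most $m_k$. Put $\sigma:=2N^2$ and define
$$\mathcal N_c:=\{k:\sigma^c\le m_k<\sigma^{c+1}\},\qquad h_c(A):=h(A\cap\mathcal N_c),\qquad \Psi:=\max_k h(\{k\})\,m_k.$$
The classes $\mathcal N_c$ do not depend on $h$. We use the lower bound
$$L(h):=\Psi+\sum_c\mathrm{LP}(h_c).$$
The value of a covering linear program is convex and piecewise linear in its right hand side. Hence $L$ is a convex continuous function of $h$.

Put $\eta_c:=\Psi/(N\sigma^{c+1})$. Since $h(\{k\})\le\Psi/m_k$, we have
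$$\sum_{k:\,m_k\ge\sigma^{c}}h(\{k\})\le N^2\sigma\,\eta_c,\qquad \sum_{k:\,m_k\ge\sigma^{c+2}}h(\{k\})\le\eta_c. \tag{7}$$

**Lemma 5.2** $L(h)\le7\,\mathrm{OPT}(h)$.

**Proof.** Monotonicity gives $\Psi\le2\,\mathrm{OPT}(h)$. Call $k$ *minor* if $h(\{k\})m_k\le\Psi/N$. Let $A_e$ be the set of non-minor commodities that use $e$ in an optimal solution. By subadditivity, the vector with entries
$$h(A_e\cap\mathcal N_c)+\sum_{k\in\mathcal N_c\text{ minor}}h(\{k\})\,\chi^k_e$$
satisfies (1) for $h_c$. Summed over all $c$, the minor terms cost at most $\Psi$.

If $A_e\ne\emptyset$, let $c$ be the least class that meets it. A non-minor commodity of this class has $h(\{k\})>\eta_c$, so $h(A_e)>\eta_c$. By (7),
$$\sum_{c'}h(A_e\cap\mathcal N_{c'})\le2h(A_e)+\eta_c\le3h(A_e).$$
Therefore $L(h)\le2\Psi+3\,\mathrm{OPT}(h)$. □

**Lemma 5.3** *For a given $h$, one can draw in polynomial time a layout with $\mathbb E\operatorname{cost}_h(\tau)\le O(\log2N)\,L(h)$.*

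**Proof.** Let $Z$ contain one terminal of each commodity. Put a terminal outside $Z$ into $V_c$, where $c$ is the least class of a commodity containing it. The non-terminals form one further class, for which we take the zero function. Define
$$\Lambda_c(X):=\max\big\{\eta_c,\ h(\{k:T^k\cap X\cap V_c\ne\emptyset\})\big\}$$
if $X$ meets $V_c$, and $\Lambda_c(X):=0$ otherwise. Only commodities of class at least $c$ meet $V_c$. By (7) we may therefore take $M=N^2\sigma$.

Let $y^c$ attain $\mathrm{LP}(h_c)$. Then $y:=\sum_cy^c$ satisfies (1) for $h$. Put
$$\hat y^c:=y^c+y^{c+1}+\eta_c\sum_{k\in\mathcal N_c}\chi^k.$$
Suppose that $X\subseteq V\setminus Z$ meets $V_c$. Every commodity that meets $X$ lies in $\operatorname{sep}(X)$, and at least one of them is in $\mathcal N_c$. Hence
$$\hat y^c(\delta(X))\ge h_c(\operatorname{sep}(X))+h_{c+1}(\operatorname{sep}(X))+\eta_c\ge\Lambda_c(X),$$
where the last step uses subadditivity and (7).

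Finally, $\eta_cm_k\le\Psi/N$ for $k\in\mathcal N_c$, so $wy+\sum_cw\hat y^c\le3L(h)$. Now apply Proposition 5.1. □

### 5.3 One Distribution for All Costs

We pass from single objectives to distributions by duality, in the manner of [AKPW95, CCGGP98].

**Proof of Theorem 2.4.** Part (ii) follows from Lemmas 5.2 and 5.3.

For (i), note that the number of nodes of our layouts is bounded independently of $h$. So only finitely many layouts occur. Let $\gamma=O(\log2N)$ be the factor in Lemma 5.3. For a distribution $p$ on these layouts, consider
$$F(p,h):=\mathbb E_{\tau\sim p}\operatorname{cost}_h(\tau)-\gamma L(h).$$
This function is continuous, affine in $p$ and concave in $h$. The cost functions with $h(\mathcal N)=1$ form a compact convex set. By Lemma 5.3, for each of them some $p$ has $F(p,h)\le0$. The minimax theorem gives one $p$ with $F(p,h)\le0$ for all of them. Scaling and Lemma 5.2 complete the proof. □

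**Proof of Corollary 2.5.** Let $\gamma$ now be the factor in Theorem 2.4(ii). We maintain weights $q_k$, initially $1$, and write $\bar q_k:=q_k/\sum_jq_j$. In each round we use
$$h(A):=\sum_{k\in A}\frac{\bar q_k+1/N}{m_k},$$
which has $\mathrm{OPT}(h)\le2$. We draw layouts until one has cost at most $4\gamma$. This takes at most two trials in expectation.

The numbers $s_k:=\operatorname{len}\tau(T^k)/m_k$ then satisfy $\sum_k\bar q_ks_k\le4\gamma$ and $s_k\le4\gamma N$. We multiply each $q_k$ by $1+s_k/(4\gamma N)$, so the total weight grows by a factor of at most $1+1/N$.

After $R:=\lceil N\ln2N\rceil$ rounds, the total weight is at most $Ne^{R/N}\le e^{2R/N}$. Since $1+a\ge2^a$ on $[0,1]$, the average of $s_k$ over the rounds is at most $8\gamma/\ln2$ for every $k$. □

**Proof of Theorem 2.6.** Let $W:=\operatorname{mst}(V)$, and let $Z$ be a maximal set of vertices with pairwise distances greater than $\varepsilon W$. A tour of length at most $2W$ shows that $|Z|\le2/\varepsilon$.

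Take all sets with at least two vertices as commodities. Let $\mu$ be any probability distribution on them, and put $h(A):=\mu(A)$. We use a single class, with $\Lambda(X):=\max\{\varepsilon,\ \mu\{T:T\cap X\ne\emptyset\}\}$ for $X\neq\emptyset$. Thus $M=1/\varepsilon$.

To define $y=\hat y$, install capacity $\varepsilon$ on a minimum spanning tree of $G$. For each $T$, add capacity $\mu(T)$ on an optimal Steiner tree for $T$ and on a shortest path from $T$ to $Z$. Proposition 5.1 gives a layout with
$$\sum_T\mu(T)\operatorname{len}\tau(T)\le O(\log(2/\varepsilon))\sum_T\mu(T)\big(\operatorname{st}(T)+\varepsilon W\big).$$
Since $\mu$ was arbitrary, the minimax theorem gives the claim. □

## 6 One Capacity Unit

In this section $h(A)=\lceil\sum_{k\in A}d^k\rceil$. We consider the relaxation of the natural formulation of [BB00], together with the cut-set inequalities:
$$
\begin{aligned}
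\mathrm{LB}:=\min\ & wy\\
& x^k(\delta(X))\ge1 && X\subseteq V,\ k\in\operatorname{sep}(X),\\
& \textstyle\sum_kd^kx^k_e\le y_e && e\in E,\\
& y\text{ satisfies (1)},\quad 0\le x\le1.
\end{aligned}
$$

**Theorem 6.1** *Let $D:=\sum_k\min\{d^k,1\}$, and let $t\ge2$ be the least integer with $t^t\ge D$. A solution of SPN of cost $O(t)\,\mathrm{LB}$ can be computed in deterministic polynomial time. Since $D\le N$, the ratio is $O(\log N/\log\log N)$ for $N\ge3$.*

### 6.1 Light Networks with a Core

We construct a light network that approximates all distances once a very short **core** may be used free of charge. The unweighted case follows from ball growing [Awe85]. It is related to the group spanners of [BCU14].

**Lemma 6.2** *In an unweighted graph with $m$ nodes, one can find edge sets $F$ and $K$ with $|F|\le tm$ and $|K|\le5t^{1-t}m$, such that the ends of every edge are joined by a path in $F\cup K$ with at most $4t$ edges outside $K$.*

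**Proof.** Suppose that, for some $0\le s<t$, a ball of radius $s+1$ in the remaining graph has at most $t$ times as many nodes as the concentric ball of radius $s$. Add a breadth-first tree of the larger ball to $F$ and delete the smaller ball. This adds at most $t$ edges per deleted node, and each deleted edge has a path of at most $2t$ edges in $F$.

When no such step is possible, every ball of radius $t$ in the remaining graph has more than $t^t$ nodes. Choose a maximal set of roots in this graph at pairwise distance greater than $2t$. There are at most $m/t^t$ of them. Add to $F$ a breadth-first forest from the roots, which has depth at most $2t$. Roots of adjacent trees are at distance at most $4t+1$. So the roots of each component can be connected with at most $5t$ edges per root, and these edges form $K$. □

For general lengths we apply this lemma at each scale and pay with a potential derived from the minimum spanning tree. This strategy comes from the light spanners of [CW18, LS21]. Our potential is the length of a tree that shrinks from scale to scale.

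**Lemma 6.3** *Let $Y\subseteq V$ and $W:=\operatorname{mst}(Y)$. In polynomial time one can find graphs $H$ and $K$ on $Y$, with edge lengths $\operatorname{dist}$, such that*

*(i) $\operatorname{len}(H)=O(tW)$ and $\operatorname{len}(K)=O(t^{1-t}W)$, and*

*(ii) any $u,v\in Y$ are joined by a path in $H\cup K$ whose edges outside $K$ have total length $O(t)\operatorname{dist}(u,v)$.*

**Proof.** Start with a minimum spanning tree $H$ and with $K=\emptyset$. We perform rounds $r=1,8,64,\dots$, up to the first $r\ge\operatorname{diam}(Y)$. Within a round, $H$-distances refer to $H$ at the beginning of the round.

Call a pair $uv$ *bad* if $\operatorname{dist}(u,v)\le r$ and its $H$-distance exceeds $20r$. Among the ends of bad pairs, choose a maximal set $P$ with pairwise $H$-distances greater than $20r$. For each $p\in P$, add one bad pair $p\bar p$ to $H$.

Map each end $u$ of a bad pair to some $\pi(u)\in P$ within $H$-distance $20r$. The pairs $\pi(u)\pi(v)$, for $uv$ bad and $\pi(u)\ne\pi(v)$, form a graph on $P$ whose edges have length at most $41r$. Apply Lemma 6.2 to this graph, and add the two edge sets to $H$ and $K$, respectively.

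After this round, every pair at distance at most $r$ has a path of length $O(tr)$ outside $K$. This proves (ii). The round adds length $O(tr|P|)$ to $H$ and $O(t^{1-t}r|P|)$ to $K$. So (i) follows from
$$\sum_{\text{rounds}}r|P|\le3W. \tag{8}$$

To prove (8), view all edges as segments. We maintain a tree $\Theta$ with a 1-Lipschitz map into $H$. Before round $r$, every vertex of $Y$ is within $H$-distance $r$ of the image. Initially $\Theta$ is the minimum spanning tree. We show that round $r$ shortens it by at least $r|P|/3$.

Root $\Theta$ anywhere. Keep only the root and the points that have a descendant at distance at least $r$. If the trimmed tree has $b$ leaves other than the root, then trimming has saved length at least $br$, and at most $b$ branch points remain. Every vertex is now within $2r$ of the image.

For $p\in P$, choose points $p'$ and $\bar p'$ of the trimmed tree whose images are within $2r$ of $p$ and $\bar p$. Let $J_p$ be the ball of radius $6r$ around $p'$ in this tree. The points $p'$ are more than $16r$ apart, so these balls are disjoint. In the same way, $\bar p'\notin J_p$.

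At least $|P|-b$ of the balls contain no branch point. Among them, draw an arc from $p$ to $q$ if $\bar p'\in J_q$. This digraph has no loops and out-degree at most one, so it is 3-colorable. Choose a largest color class.

For each chosen $p$ in turn, insert a new segment of length $5r$ from $p'$ to $\bar p'$, and map it into $H$ through the new edge $p\bar p$. The other insertions and deletions affect neither $J_p$ nor the presence of $\bar p'$. The resulting cycle therefore contains a segment of length $6r$ in $J_p$ that starts at $p'$ and has no interior branch point. Delete its interior. We obtain a tree that is shorter by $r$.

The total saving is at least $br+(|P|-b)r/3\ge r|P|/3$. Each deleted point was within $6r$ of a surviving point $p'$. Hence every vertex is within $8r$ of the image, as the next round requires. □

### 6.2 The Integrality Gap

**Proof of Theorem 6.1.** Let $(x,y)$ attain LB. We use two classical bounds.

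- If $y$ gives capacity at least one to every cut that separates some $T^k$, the algorithm of [GW95] finds a forest of cost at most $2wy$ that connects each $T^k$. Here this condition follows from (1).
- If $x^k$ gives capacity at least one to every cut that separates $T^k$, then $m_k\le2wx^k$ [GB93]. Consequently $\sum_kd^km_k\le2\,\mathrm{LB}$.

Route each commodity with $d^k\ge1$ separately. This costs at most $\sum_k2d^km_k\le4\,\mathrm{LB}$.

Apply Lemma 6.3 to the terminals in each component of the forest. The values $W$ add up to at most $4\,\mathrm{LB}$. For a commodity with $d^k<1$, replace each edge of a minimum spanning tree of $T^k$ by its path in $H\cup K$. The union of these paths has length at most $O(t)m_k+\operatorname{len}(K)$, since the commodity pays for each core edge only once.

Replace the edges of all the graphs $H$ and $K$ by shortest paths of $G$, choose a Steiner tree within each union, and round the loads up. Rounding costs at most the total length of these graphs, which is $O(t)\,\mathrm{LB}$. The loads cost at most
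$$O(t)\sum_kd^km_k+D\cdot O(t^{1-t})\,\mathrm{LB}=O(t)\,\mathrm{LB}.\qquad □$$

The standard examples of large girth show that this bound is tight. They also satisfy the strengthened metric inequalities of [BB00], which include the graph-partition inequalities. These read $\sum_el_ey_e\ge\lceil\sum_kd^k\pi^k\rceil$, where $l$ is a non-negative integer vector and $\pi^k$ is the minimum $l$-length of a Steiner tree for $T^k$.

**Proposition 6.4** *For arbitrarily large $N$, there are instances of SPN on which the relaxation has gap $\Omega(\log N/\log\log N)$, even after all strengthened metric inequalities are added.*

**Proof.** For $g\ge3$ there is a $2g$-regular graph of girth greater than $g$ with $g^{O(g)}$ vertices [ES63]. Take a minimal set of $m\ge2$ vertices that spans at least $g(m-1)$ edges, and keep exactly that many edges. Every set of $s\ge 1$ of these vertices now spans at most $g(s-1)$ edges. By [NW64], the resulting graph is a union of $g$ disjoint spanning trees.

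Give it unit costs, and make the ends of each edge a commodity of demand $1/g$. Then $N\le g^{O(g)}$.

Route each commodity on its own edge and put $y\equiv2/g$, at cost $2(m-1)$. If some $\pi^k$ is positive, then the support of $l$ contains a cut, so $l(E)\ge g$. Hence
$$\Big\lceil\sum_kd^k\pi^k\Big\rceil\le l(E)/g+1\le2\,l(E)/g.$$
So all strengthened metric inequalities hold, and they imply (1).

An integer solution either installs capacity on at least half of the edges, or routes at least half of the commodities on paths with at least $g$ edges. In both cases it costs at least $g(m-1)/2$. The gap is at least $g/4$. □

Three questions remain open here. We do not know whether the distribution of Theorem 2.4(i) can be sampled in polynomial time, whether one distribution can satisfy Theorem 2.6 for all $\varepsilon$ at once, or whether the trees of Corollary 2.5 can be chosen as subgraphs of $G$.
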